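\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\vote}{{\sf vote}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\LP}{\operatorname{LP}}
\newcommand{\all}{\Lambda_{\rm all}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Popular Lotteries with Matroid Constraints:\\ Strict Preferences and Feasibility in Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

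\begin{document}
\maketitle

\begin{abstract}
We study markets in which every agent receives an independent set of her own matroid, ranks its elements strictly, and compares two sets by the adversarial pairing rule used for many-to-many popular matchings. This vote is not skew-symmetric, so the minimax argument behind popular mixed matchings does not apply. We prove that popular lotteries nevertheless exist for arbitrary matroids, nonnegative voting weights and satisfiable linear constraints linking the agents, provided that the linking constraints need hold only in expectation. One of minimum cost can be found in polynomial time. In one-sided allocation with bundles of size at most $k$, it can be realized so that no supply is ever exceeded by more than $k-1$. An excess linear in $k$ is unavoidable if an agent may take several units of a good. The main tool is a counterpart to the exchange inequality of Cs\'aji, Kir\'aly and Yokoi: every point of a matroid base polytope is a convex combination of bases for which that inequality is pairwise tight.
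\end{abstract}

\section{Introduction}

A matching is \emph{popular} if no other matching defeats it in a majority vote of the agents. G\"ardenfors \cite{Gar} observed that stable matchings have this property, so popular matchings exist in the marriage model with strict preferences. Elsewhere they often fail to exist, for example when agents compete for goods that do not vote \cite{AIKM}. Kavitha, Mestre and Nasre \cite{KMN} showed that randomization removes this difficulty: there is always a lottery over matchings that no matching defeats in expectation, and it can be found in polynomial time. These \emph{popular mixed matchings} are the maximal lotteries of social choice theory \cite{Fis}. They have since been studied for two-sided markets \cite{HK}, roommates \cite{BB} and branchings \cite{KKMSS}. In all these settings a voter holds one element at a time.

A second line of work lets a voter hold several elements. Brandl and Kavitha \cite{BK} defined popularity for many-to-many matchings, Nasre and Rawat \cite{NR} considered laminar quotas, and Kamiyama \cite{Kam} introduced a model with matroid constraints. In the models of \cite{BK,Kam}, the elements that an agent would lose are paired with those she would gain, and she casts one vote per pair. The pairing is the least favourable one for the solution being challenged. Cs\'aji, Kir\'aly and Yokoi \cite{CKY} found a maximum size popular matching in polynomial time for arbitrary matroids. Their key result is the exchange inequality
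\begin{equation}\label{eq:cky}
\vote(I,J)+\vote(J,I)\le 0,
\end{equation}
where $\vote(I,J)$ is the margin of $I$ when it is challenged by $J$. Later work treats popularity among maximum-weight solutions \cite{CKTY} and minimum-cost popular perfect $b$-matchings \cite{KM}.

The existence results in this second line need two sides with equal voting power. If only one side votes and its agents have capacities, it is NP-hard to decide whether a popular matching exists \cite{Csa}. The one-sided algorithms for matroid constraints \cite{KMSY,CKTY,IKMT} again have voters who hold a single element.

This raises the question whether randomization also restores existence for voters who hold several elements. The proof in \cite{KMN} rests on the fact that every lottery ties against itself. Under the pairing rule this is false, because \eqref{eq:cky} can be strict. Suppose that an agent takes two of the elements $1\prec2\prec3\prec4$. Then $\vote(\{1,3\},\{2,4\})=-2$ and $\vote(\{2,4\},\{1,3\})=0$, so the even mixture of these two sets loses against an independent copy of itself. Inequality \eqref{eq:cky} says that the value of the voting game is at most zero, while existence requires it to be at least zero.

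In this paper, we show that \emph{for strict preferences and arbitrary matroids, popular lotteries exist, and a cheapest one can be found in polynomial time, if the constraints that link different agents are imposed in expectation} (Theorem~\ref{thm:main}). Each agent's own matroid constraint holds with probability one. The linking constraints may be any satisfiable linear system and the agents may have any nonnegative weights, so the theorem covers one-sided, weighted two-sided, non-bipartite and hypergraph markets. It also shows that the strong and weak notions of \cite{CKY}, popularity and defendability, lead to the same polytope of marginal probabilities.

Some relaxation of feasibility is necessary, and for one-sided markets we determine how much, up to a constant factor. If all matroids have rank at most $k$, a popular lottery can be realized so that no supply is ever exceeded by more than $k-1$ (Theorem~\ref{thm:round}). If an agent may take several units of one good, an excess of $k/30$ can be unavoidable (Theorem~\ref{thm:lower}). Strict preferences are needed as well (Example~\ref{ex:ties}).

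The key step is a decomposition theorem for ordered matroids (Theorem~\ref{thm:decomp}): for any prescribed marginals, some lottery over bases loses to no other lottery with those marginals. The following special case can be read without any reference to voting. Cs\'aji, Kir\'aly and Yokoi proved that its left side is at least its right side for any two disjoint bases.

\begin{theorem}\label{thm:partition}
Let $(S,\cI)$ be a matroid whose ground set is a disjoint union of $K$ bases, and let $\succ$ be a linear order on $S$. For a set $N$ of ordered pairs, let $\omega(N)$ be the number of pairs $uv\in N$ with $u\prec v$. Then $S$ can be partitioned into $K$ bases so that any two of them, $A$ and $B$, satisfy
\[
\max\{\omega(N): N \text{ a perfect matching in } E_A\}
=\min\{\omega(N): N \text{ a perfect matching in } E_B\},
\]
where $E_A=\{uv\in A\times B: A-u+v\in\cI\}$ and $E_B=\{uv\in A\times B: B+u-v\in\cI\}$.
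\end{theorem}

The lottery has a simple description. We give each element a real score, add one common random number to all scores, and round down. We then run the greedy algorithm, using the preferences to break ties. Each resulting base comes with a linear lower bound on its votes, and the average of these bounds can be computed exactly.

Several ingredients have earlier sources. Integer levels with ties broken by preference were used for popular matchings by Kavitha \cite{Kav}, and a similar order appears in the proof of \eqref{eq:cky}. Rounding by one common threshold is the construction behind the Lov\'asz extension, and Teo and Sethuraman \cite{TS} applied it to stable matchings. In our lottery each element is chosen on an arc of a circle. Van den Heuvel and Thomass\'e \cite{HT} proved that decompositions into such arcs exist, and Gijswijt and Regts \cite{GR} proved that integer decompositions need at most $|S|$ distinct bases. The new point is that the decomposition can be adapted to a preference order so that it loses no election. Our algorithm runs the ellipsoid method on a system known to be infeasible, an idea of Papadimitriou and Roughgarden \cite{PR}. The rounding step for one-sided markets is due to Nguyen, Peivandi and Vohra \cite{NPV}.

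Section~\ref{sec:prelim} collects the facts we need about matroids and linear programming. Section~\ref{sec:popularity} defines votes and popular lotteries and states the two main theorems. We prove the decomposition theorem in Section~\ref{sec:decomp} and give the algorithm in Section~\ref{sec:algorithm}. Section~\ref{sec:expost} deals with the feasibility of individual realizations.

\section{Ordered matroids and base polytopes}\label{sec:prelim}

We refer to \cite{Sch} for the standard matroid facts in this section. An \emph{ordered matroid} $M=(S,\cI,\succ)$ is a matroid with a linear order on its nonempty ground set, where $u\succ v$ means that $u$ is better. We write $\rho$ for the rank function and $\chi_I$ for the incidence vector of $I$. A \emph{top segment} is a set consisting of the $i$ best elements, for some $i\ge0$. The greedy algorithm yields the \emph{optimal base} $I$, which has the following properties.
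\begin{itemize}
\item[(G1)] An element $e$ lies outside $I$ if and only if it is the worst element of some circuit.
\item[(G2)] If $u\in I$, $v\notin I$ and $I-u+v\in\cI$, then $u\succ v$.
\item[(G3)] Every top segment $U$ satisfies $|I\cap U|=\rho(U)$.
\end{itemize}

The \emph{base polytope} is the convex hull of the incidence vectors of the bases. It equals
\[
B(M)=\{x\in\R^S_{\ge0}:\ x(S)=\rho(S),\ x(U)\le\rho(U)\text{ for all }U\subseteq S\}.
\]
Matroids are given by independence oracles, so a violated constraint of this system can be found in polynomial time. The \emph{marginal vector} of a probability distribution $p$ on subsets of $S$ is $\E_{I\sim p}\,\chi_I$.

We use the following results of Gr\"otschel, Lov\'asz and Schrijver \cite[Chapter~6]{GLS}.

\begin{proposition}\label{prop:gls}
In the following statements, ``polynomial'' means polynomial in $d$ and $\varphi$.
\begin{itemize}
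\item[(a)] Consider a system of inequalities in $\R^d$, each of encoding length at most $\varphi$. Suppose that an oracle returns a violated inequality of the system for any rational point that has one. Then a linear function can be optimized over the system in oracle-polynomial time. If the system is infeasible, an infeasible subsystem of polynomial size can be found in oracle-polynomial time.
\item[(b)] If the vertices of a polytope in $\R^d$ have encoding length at most $\varphi$, then it is described by inequalities that each have polynomial encoding length, and conversely. For such polytopes, optimization and separation are polynomially equivalent.
\end{itemize}
\end{proposition}

\section{Voting and popularity of lotteries}\label{sec:popularity}

\subsection{Voting in ordered matroids}

We recall the vote of a single agent from \cite{CKY}. Let $I$ and $J$ be independent sets of an ordered matroid. A \emph{feasible pairing} for $(I,J)$ is a set $N$ of disjoint pairs $uv$, with $u\in I\setminus J$ and $v\in J\setminus I$, such that
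\begin{itemize}
\item[(F1)] $I-u+v\in\cI$ for each $uv\in N$;
\item[(F2)] $I+v\in\cI$ for each unpaired $v\in J\setminus I$, and $J+u\in\cI$ for each unpaired $u\in I\setminus J$;
\item[(F3)] $|N|=\min\{|I\setminus J|,|J\setminus I|\}$.
\end{itemize}
Let $\sgn(u,v)$ be $1$ if $u\succ v$ and $-1$ if $u\prec v$, and put
\[
\vote(I,J)=|I|-|J|+\min\Big\{\sum_{uv\in N}\sgn(u,v):\ N\text{ is a feasible pairing for }(I,J)\Big\}.
\]
For two bases, the minimum ranges over all perfect matchings between $I\setminus J$ and $J\setminus I$ that satisfy (F1).

\begin{theorem}[Cs\'aji, Kir\'aly and Yokoi \cite{CKY}]\label{thm:cky}
For any two independent sets $I$ and $J$ of an ordered matroid, a feasible pairing exists, and $\vote(I,J)+\vote(J,I)\le0$.
\end{theorem}

Our results are based on the following theorem, which is proved in Section~\ref{sec:decomp}.

\begin{theorem}\label{thm:decomp}
Let $M$ be an ordered matroid on $S$ and let $x\in B(M)$. There are a distribution $p$ on at most $|S|$ bases with marginal vector $x$, and a vector $\pi\in\R^S$, such that
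\begin{equation}\label{eq:price}
\E_{I\sim p}\,\vote(I,J)\ \ge\ \pi\cdot(\chi_J-x)\qquad\text{for every base }J.
\end{equation}
If $x$ is rational, such a pair can be computed in polynomial time. If $Kx$ is integral for a positive integer $K$, there is such a pair in which all probabilities are multiples of $1/K$.
\end{theorem}

The pairing in \eqref{eq:price} is chosen after $I$ has been drawn. Averaging \eqref{eq:price} over $J$ shows that $p$ loses to no distribution with marginal vector $x$.

\begin{corollary}\label{cor:tight}
Any two bases $I$ and $J$ in the support of $p$ satisfy $\vote(I,J)+\vote(J,I)=0$.
\end{corollary}
\begin{proof}
Draw $I$ and $J$ independently from $p$. The expectation of $\vote(I,J)+\vote(J,I)$ is nonnegative by \eqref{eq:price}, and each of its values is nonpositive by Theorem~\ref{thm:cky}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
Apply Theorem~\ref{thm:decomp} to $x=\one/K$, with probabilities that are multiples of $1/K$. The support of $p$ is then a partition of $S$ into $K$ bases. For two of them, $\vote(A,B)$ equals $|A|$ minus twice the maximum in the statement, and $\vote(B,A)$ equals twice the minimum, minus $|A|$. Now use Corollary~\ref{cor:tight}.
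\end{proof}

The next lemma reduces independent sets to bases. Let $r=\rho(S)$, and let $D$ be a linearly ordered set of $r$ dummy elements, all worse than the elements of $S$. Let $M^+$ be the ordered matroid on $S\cup D$ whose bases are the $r$-sets $B$ with $B\cap S\in\cI$. It is a truncation of the direct sum of $M$ and a free matroid. Denote its vote by $\vote^+$. For $J\in\cI$, let $J^+$ consist of $J$ and the best $r-|J|$ dummies.

\begin{lemma}\label{lem:pad}
For every base $B$ of $M^+$ and every $J\in\cI$, we have $\vote^+(B,J^+)\le\vote(B\cap S,J)$.
\end{lemma}
\begin{proof}
Let $I=B\cap S$ and let $N$ attain $\vote(I,J)$. Put $D_1=D\cap(B\setminus J^+)$ and $D_2=D\cap(J^+\setminus B)$. Then $|D_2|-|D_1|=|I|-|J|$, and every element of $D_2$ is better than every element of $D_1$. Add to $N$ as many disjoint pairs from $D_1\times D_2$ as possible. These have sign $-1$.

If $|I|\ge|J|$, pair the remaining $|I|-|J|$ elements of $I\setminus J$ with the rest of $D_2$; these pairs have sign $+1$. Otherwise, pair the rest of $D_1$ with the remaining $|J|-|I|$ elements of $J\setminus I$; these pairs have sign $-1$. By (F1) and (F2) for $N$, every pair is a valid exchange for $B$. So we have a feasible pairing for $(B,J^+)$ of value at most $\vote(I,J)$.
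\end{proof}

\subsection{Popularity in markets}

A \emph{market} has finitely many agents. Agent $a$ has an ordered matroid $M_a$ on a set $S_a$, a vote $\vote_a$ defined as above, and a rational weight $w_a\ge0$. The sets $S_a$ are disjoint, and in a market $S$ denotes their union. The \emph{bundles} of an agent are either all independent sets of $M_a$ or only its bases; we allow both conventions. The agents are linked by an explicitly given rational system $Hx\le b$ on $\R^S$. An \emph{outcome} gives each agent a bundle so that the incidence vector of their union satisfies this system.

For example, the rows of $Hx\le b$ may express the supplies of goods. An edge of a graph or hypergraph is represented by one element for each of its participants, with equations saying that these coordinates agree. A matroid constraint that belongs to no voter is represented by an agent of weight zero. The model of \cite{CKY} is the bipartite case with all weights equal to one.

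A \emph{profile} $p$ consists of a distribution $p_a$ on the bundles of each agent, such that the combined marginal vector $x\in\R^S$ satisfies $Hx\le b$. Every lottery over outcomes gives a profile. A profile, however, need only satisfy the linking constraints in expectation. For two profiles, let
\[
\vote(p,q)=\sum_a w_a\,\E\,\vote_a(I_a,J_a),
\]
where $I_a\sim p_a$ and $J_a\sim q_a$ are independent. Following \cite{CKY}, we call $p$ \emph{popular} if $\vote(p,q)\ge0$ for every profile $q$, and \emph{defendable} if $\vote(q,p)\le0$ for every profile $q$. In particular, no outcome defeats a popular profile. By Theorem~\ref{thm:cky}, popular profiles are defendable. The \emph{cost} of a profile with marginal vector $x$ is $c\cdot x$, for a given rational vector $c$.

\begin{theorem}\label{thm:main}
Consider a market with strict preferences that has at least one profile.
\begin{itemize}
\item[(a)] A popular profile exists. In polynomial time, one can find a popular profile whose cost is minimum among all defendable profiles.
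\item[(b)] The marginal vectors of the popular profiles and those of the defendable profiles form the same polytope. Membership in it can be decided in polynomial time.
\end{itemize}
\end{theorem}

For $c=-\one$, part (a) gives a popular profile whose expected size is largest among all defendable profiles. This parallels the main theorem of \cite{CKY}, which gives a deterministic solution in the unweighted two-sided case. We prove Theorem~\ref{thm:main} in Section~\ref{sec:algorithm}.

\section{Proof of Theorem~\ref{thm:decomp}}\label{sec:decomp}

Let $M=(S,\cI,\succ)$ have $n$ elements and rank $r$. For a \emph{level vector} $\ell\in\Z^S$, write $u\succ_\ell v$ if $\ell_u>\ell_v$, or if $\ell_u=\ell_v$ and $u\succ v$. Let $G(\ell)$ be the optimal base for $\succ_\ell$, and note that $G(\ell+\one)=G(\ell)$. Define the affine function
\[
L_\ell(y)=\big(2\ell-\chi_{G(\ell)}\big)\cdot\big(y-\chi_{G(\ell)}\big)\qquad(y\in\R^S).
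\]
Votes always refer to the original order $\succ$.

\begin{lemma}\label{lem:linear}
Every base $J$ satisfies $\vote(G(\ell),J)\ge L_\ell(\chi_J)$.
\end{lemma}
\begin{proof}
Let $N$ be a feasible pairing for $(G(\ell),J)$ and let $uv\in N$. By (G2), either $\ell_u=\ell_v$ and $u\succ v$, or $\ell_u\ge\ell_v+1$. In both cases $\sgn(u,v)\ge2\ell_v-(2\ell_u-1)$. The right sides sum to $L_\ell(\chi_J)$.
\end{proof}

Now let $\lambda\in\R^S$, and let $\theta$ be uniformly distributed in $[0,1)$. Rounding coordinatewise, put
\[
\ell^\theta=\lfloor\lambda+\theta\one\rfloor,\qquad I^\theta=G(\ell^\theta),\qquad g(\lambda)=\E\,\chi_{I^\theta}.
\]
We call the distribution of $I^\theta$ the \emph{greedy lottery} of $\lambda$. To describe its marginals, let
\[
\tau_e(\lambda)=\max_{C\ni e}\ \min_{f\in C-e}\big(\lambda_f-[f\prec e]\big).
\]
Here $C$ ranges over circuits, and $[f\prec e]$ is $1$ if $f\prec e$ and $0$ otherwise. We take $\tau_e=+\infty$ for a loop and $\tau_e=-\infty$ for a coloop.

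\begin{lemma}\label{lem:arc}
For every $e\in S$,
\begin{equation}\label{eq:g}
g_e(\lambda)=\min\big\{1,\max\{0,\lambda_e-\tau_e(\lambda)\}\big\}.
\end{equation}
Moreover, if $t_e$ is the fractional part of $\lambda_e+\theta$, then $e\in I^\theta$ if and only if $t_e<g_e(\lambda)$.
\end{lemma}
\begin{proof}
For $f\ne e$ we have $\ell^\theta_f-\ell^\theta_e=\lfloor\lambda_f-\lambda_e+t_e\rfloor$. The relation $f\succ_{\ell^\theta}e$ holds exactly when this integer is at least $[f\prec e]$, that is, when $\lambda_f-[f\prec e]\ge\lambda_e-t_e$. By (G1), $e\notin I^\theta$ if and only if $\tau_e(\lambda)\ge\lambda_e-t_e$. Both claims follow, since $t_e$ is uniform in $[0,1)$.
\end{proof}

The function $L_\ell$ is quadratic in the pair $(\ell,\chi_{G(\ell)})$. The main point of the proof is that its expectation is nevertheless obtained by substituting the expectations of these two vectors.

\begin{lemma}\label{lem:identity}
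Let $x=g(\lambda)$. Then $\E\,L_{\ell^\theta}(y)=(2\lambda-x)\cdot(y-x)$ for every $y\in\R^S$.
\end{lemma}
\begin{proof}
We have $\E\,\ell^\theta=\lambda$, $\ell^\theta_e=\lambda_e+\theta-t_e$ and $|I^\theta|=r$. By Lemma~\ref{lem:arc},
\[
\E\big[2\ell^\theta\cdot\chi_{I^\theta}\big]
=2\lambda\cdot x+2r\,\E\,\theta-\sum_{e\in S}\int_0^{x_e}2t\,dt
=2\lambda\cdot x+r-x\cdot x.
\]
Consequently,
\[
\E\,L_{\ell^\theta}(y)=(2\lambda-x)\cdot y-(2\lambda\cdot x+r-x\cdot x)+r=(2\lambda-x)\cdot(y-x).\qedhere
\]
\end{proof}

By Lemmas~\ref{lem:linear} and~\ref{lem:identity}, every greedy lottery satisfies \eqref{eq:price} with $\pi=2\lambda-g(\lambda)$. We next show that greedy lotteries attain all marginals, by an ascending process in the style of Kelso and Crawford \cite{KC}.

\begin{lemma}\label{lem:onto}
For every $x\in B(M)$ there is $\lambda\in[0,n-1]^S$ with $g(\lambda)=x$. If $Kx$ is integral, then $K\lambda$ can be chosen integral.
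\end{lemma}
\begin{proof}
Suppose first that $Kx$ is integral. Start from $\lambda=0$. As long as some $e$ has $g_e(\lambda)<x_e$, raise $\lambda_e$ by $1/K$. By \eqref{eq:g}, the vector $Kg(\lambda)$ is always integral. Also by \eqref{eq:g}, a step increases $g_e$ by at most $1/K$ and increases no other coordinate of $g$. Hence, throughout the process,
\begin{equation}\label{eq:inv}
\lambda_f>0\quad\Longrightarrow\quad g_f(\lambda)\le x_f .
\end{equation}

We claim that $\lambda_e<n-1$ whenever $e$ is about to be raised. Both $g(\lambda)$ and $x$ have coordinate sum $r$, so some $f\ne e$ has $g_f(\lambda)>x_f$. By \eqref{eq:inv}, $\lambda_f=0$. If $\lambda_e\ge n-1$, then two consecutive values of $\lambda$ in $[0,\lambda_e]$ differ by at least $1$. Let $U$ be the set of elements above this gap. It is a top segment of $\succ_{\ell^\theta}$ for every $\theta$, so (G3) gives
\[
\sum_{u\in U}g_u(\lambda)=\rho(U)\ge x(U).
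\]
But $g(\lambda)\le x$ on $U$ by \eqref{eq:inv}, with strict inequality at $e\in U$. This contradiction proves the claim.

Thus $\lambda$ stays in $[0,n-1]^S$ and the process terminates. At that point $g(\lambda)\ge x$, and equality holds because the coordinate sums agree. The statement for arbitrary $x$ follows by compactness, since $g$ is continuous and rational points are dense in $B(M)$.
\end{proof}

This process is only pseudo-polynomial. We obtain a polynomial algorithm by turning the exchange inequality into a monotonicity property of $g$. Below, $\|\cdot\|$ is the Euclidean norm.

\begin{lemma}\label{lem:monotone}
For all $\lambda,\lambda'\in\R^S$, we have
$\|g(\lambda)-g(\lambda')\|^2\le2(\lambda-\lambda')\cdot(g(\lambda)-g(\lambda'))$.
\end{lemma}
\begin{proof}
Draw $I$ and $I'$ independently from the two greedy lotteries, and let $x$ and $x'$ be their marginal vectors. Theorem~\ref{thm:cky} and Lemmas~\ref{lem:linear} and~\ref{lem:identity} give
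\[
0\ge\E\big[\vote(I,I')+\vote(I',I)\big]\ge(2\lambda-x)\cdot(x'-x)+(2\lambda'-x')\cdot(x-x').
\]
This rearranges to the claim.
\end{proof}

We can now use the ellipsoid method, much as in the computation of fixed points of nonexpansive maps \cite{HKS}.

\begin{lemma}\label{lem:compute}
Given a rational $x\in B(M)$, one can find a rational $\lambda\in[-1,n]^S$ with $g(\lambda)=x$ in polynomial time.
\end{lemma}
\begin{proof}
For $\lambda\in[-1,n]^S$, the values of $\ell^\theta$ form a chain $\ell^{(0)}\le\dots\le\ell^{(s)}\le\ell^{(0)}+\one$ in $[-1,n]^S$, with $s\le n$. Let $Q(\lambda)$ be the convex hull of the vectors $\chi_{G(\ell^{(i)})}$. We can test whether $x\in Q(\lambda)$ by linear programming. If so, write $x$ as a convex combination with coefficients $\mu_0,\dots,\mu_s$, and put $\bar\lambda=\sum_i\mu_i\ell^{(i)}$. Then
\[
\lfloor\bar\lambda+\theta\one\rfloor=\ell^{(i)}\qquad\text{whenever}\quad\sum_{j<i}\mu_j\le\theta<\sum_{j\le i}\mu_j,
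\]
so $g(\bar\lambda)=x$. It therefore suffices to find $\lambda\in[-1,n]^S$ with $x\in Q(\lambda)$.

By Proposition~\ref{prop:gls}(b), we can choose $\delta\in(0,1)$ of polynomial encoding length such that $x$ has distance more than $\delta$ from every $0/1$ polytope in $\R^S$ that does not contain it. Let $\lambda^*$ be given by Lemma~\ref{lem:onto}, and let $W\subseteq[-1,n]^S$ be the ball of radius $\delta/2$ around $\lambda^*$. Suppose that $x\notin Q(\lambda)$, and put $d=g(\lambda)-x$. Then $\|d\|>\delta$, as $g(\lambda)\in Q(\lambda)$. By Lemma~\ref{lem:monotone}, every $\lambda'\in W$ satisfies
\[
d\cdot(\lambda-\lambda')\ \ge\ d\cdot(\lambda-\lambda^*)-\frac\delta2\|d\|\ \ge\ \frac{\|d\|}2\big(\|d\|-\delta\big)\ >\ 0 .
\]
Thus $d$ separates $\lambda$ from $W$.

Run the central-cut ellipsoid method \cite[Section~3.2]{GLS}, starting from a ball that contains $[-1,n]^S$. If the current centre $\lambda$ is outside this box, cut with a violated bound. If it is inside and $x\notin Q(\lambda)$, cut with $d$. Every ellipsoid contains $W$, but after polynomially many cuts the volume would be smaller than that of $W$. Hence we reach a centre in the box with $x\in Q(\lambda)$ before then.
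\end{proof}

To finish the proof of Theorem~\ref{thm:decomp}, take $\lambda$ from Lemma~\ref{lem:onto} or Lemma~\ref{lem:compute}. Let $p$ be its greedy lottery and let $\pi=2\lambda-x$. We have seen that \eqref{eq:price} holds. Since $G(\ell+\one)=G(\ell)$, we may regard $\theta$ as a point of the circle $\R/\Z$. The base $I^\theta$ changes only at the points $-\lambda_e$, so it takes at most $n$ values. If $K\lambda$ is integral, all probabilities are multiples of $1/K$. \qed

\section{Algorithm}\label{sec:algorithm}

We now prove Theorem~\ref{thm:main}. We may assume that all bundles are bases. Indeed, if the bundles of $a$ are the independent sets, replace $M_a$ by $M_a^+$, where the dummies have cost zero and do not occur in the linking constraints. By Lemma~\ref{lem:pad}, deleting the dummies from a popular profile gives a popular profile of the original market. By the same lemma, the map $J\mapsto J^+$ takes defendable profiles of the original market to defendable profiles. Both operations preserve the marginals of the original elements. So the theorem carries over, with the polytope in part (b) replaced by its projection.

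Let $n=|S|$, write $y_a$ for the restriction of $y\in\R^S$ to $S_a$, and let
\[
P=\{y\in\R^S:\ Hy\le b,\ y_a\in B(M_a)\text{ for all }a\}.
\]
This is the set of marginal vectors of profiles, so it is nonempty. We can separate and optimize over it in polynomial time.

A \emph{column} is a pair $(a,\ell)$ with $\ell\in\{-1,0,\dots,n\}^{S_a}$, and $\all$ is the set of all columns. We write $\chi_{a,\ell}\in\R^S$ for the incidence vector of the base $G(\ell)$ of $M_a$, and $L_{a,\ell}(y)$ for $L_\ell(y_a)$. For a vector $p$ indexed by a set $\Lambda$ of columns, let
\[
x^p=\sum_{(a,\ell)\in\Lambda}p_{a,\ell}\,\chi_{a,\ell},\qquad
L^p=\sum_{(a,\ell)\in\Lambda}p_{a,\ell}\,w_aL_{a,\ell}.
\]
For $\varepsilon\ge0$, let $\LP(\Lambda,\varepsilon)$ be the following linear system in $p$:
\begin{gather}
p\ge0,\qquad\sum_\ell p_{a,\ell}=1\ \text{ for all }a,\qquad Hx^p\le b,\label{eq:lp1}\\
L^p(y)\ge\varepsilon\,c\cdot(x^p-y)\qquad\text{for all }y\in P.\label{eq:lp2}
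\end{gather}
It is enough to impose \eqref{eq:lp2} at the vertices of $P$. A solution defines a profile, also denoted by $p$, in which agent $a$ draws $\ell$ with probability $p_{a,\ell}$ and receives $G(\ell)$.

\begin{lemma}\label{lem:columns}
Given a rational $\varepsilon\ge0$, one can find in polynomial time a set $\Lambda$ of columns for which $\LP(\Lambda,\varepsilon)$ is feasible.
\end{lemma}

The algorithm uses a number $\varepsilon_0>0$ of polynomial encoding length, specified below.
\begin{enumerate}
\item Find $\Lambda$ such that $\LP(\Lambda,\varepsilon_0)$ is feasible.
\item Output a solution $p$ of $\LP(\Lambda,0)$ that minimizes $c\cdot x^p$.
\end{enumerate}
We first deduce the theorem from the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p$ solve $\LP(\Lambda,\varepsilon)$, and let $q$ be any profile, with marginal vector $y$. By Lemma~\ref{lem:linear},
\begin{equation}\label{eq:star}
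\vote(p,q)\ \ge\ L^p(y)\ \ge\ \varepsilon\,c\cdot(x^p-y).
\end{equation}
For $\varepsilon=0$, this says that $p$ is popular. Let
\[
X=\{x^p:\ p\text{ solves }\LP(\all,0)\},\qquad\gamma=\min_{x\in X}c\cdot x .
\]
The set $X$ is a rational polytope, and it is nonempty by Lemma~\ref{lem:columns}.

If $q$ is defendable and $\varepsilon>0$, then \eqref{eq:star} gives $c\cdot x^p\le c\cdot y$. Choose solutions of $\LP(\all,\varepsilon)$ for a sequence of positive rational $\varepsilon$ tending to zero. Any accumulation point solves $\LP(\all,0)$, so $\gamma\le c\cdot y$. Thus $\gamma$ is the minimum cost of a defendable profile. Since this argument applies to every rational $c$, it also shows that $y\in X$. Popular profiles are defendable, so both sets of marginal vectors in part (b) equal $X$.

It remains to choose $\varepsilon_0$. Let $\eta(\Lambda)$ be the least $\eta\ge0$ for which some $p$ indexed by $\Lambda$ satisfies
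\[
\text{\eqref{eq:lp1}},\qquad c\cdot x^p\le\gamma,\qquad L^p(y)\ge-\eta\ \text{ for all }y\in P,
\]
if such a $p$ exists. We claim that $\eta(\Lambda)$ has polynomial encoding length, with a bound independent of $\Lambda$. Identify $(x^p,L^p)$ with a point of $\R^{2n+1}$. Under the first two conditions of \eqref{eq:lp1}, this point ranges over a polytope. Each of its vertices is a sum of vectors $(\chi_{a,\ell},w_aL_{a,\ell})$, one for each agent, and so has polynomial encoding length. By Proposition~\ref{prop:gls}(b), the same holds for the inequalities describing this polytope, and for the vertices of $P$. Hence first $\gamma$, and then $\eta(\Lambda)$, is the value of a linear program with at most $2n+2$ variables, each of whose constraints has polynomial encoding length. This proves the claim. The same reasoning bounds the encoding length of the vertices of $X$.

So there is a polynomially bounded $\varphi$, independent of $\Lambda$, such that $\eta(\Lambda)<2^{-\varphi}$ implies $\eta(\Lambda)=0$. Put $\varepsilon_0=2^{-\varphi}/(1+\|c\|_1)$. Let $\Lambda$ be the set found in Step~1, and let $p$ solve $\LP(\Lambda,\varepsilon_0)$. Applying \eqref{eq:star} to a defendable profile of cost $\gamma$ gives $c\cdot x^p\le\gamma$. By \eqref{eq:lp2}, $\eta(\Lambda)\le\varepsilon_0\|c\|_1<2^{-\varphi}$. Hence $\eta(\Lambda)=0$, and Step~2 returns a popular profile of cost $\gamma$.

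Step~2 has polynomially many variables, and \eqref{eq:lp2} is separated by minimizing an affine function over $P$. So the algorithm runs in polynomial time. As it optimizes any linear function over $X$, membership in $X$ can be decided in polynomial time by Proposition~\ref{prop:gls}(b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:columns}]
Let $c^a$ agree with $c$ on $S_a$ and vanish elsewhere. For each column, define
\[
F_{a,\ell}(y)=w_aL_{a,\ell}(y)+\varepsilon\,c^a\cdot(y-\chi_{a,\ell}).
\]
Given \eqref{eq:lp1}, condition \eqref{eq:lp2} says that $\sum p_{a,\ell}F_{a,\ell}(y)\ge0$ on $P$. Let $\hat F_{a,\ell}$ be the linear function on $\R\times\R^S$ with $\hat F_{a,\ell}(t,ty)=tF_{a,\ell}(y)$. Let $\hat P=\{(t,ty):t\ge0,\ y\in P\}$. This cone is described by $t\ge0$ and the homogenized constraints of $P$.

By Farkas' lemma, $\LP(\Lambda,\varepsilon)$ is feasible if and only if the following system in $(t,z,\mu,\alpha)$ is infeasible:
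\begin{gather}
(t,z)\in\hat P,\qquad\mu\ge0,\qquad\sum_a\alpha_a+\mu\cdot b\le-1,\label{eq:d1}\\
\hat F_{a,\ell}(t,z)-\mu\cdot H\chi_{a,\ell}\le\alpha_a\qquad\text{for all }(a,\ell)\in\Lambda.\label{eq:d2}
\end{gather}
We show that for $\Lambda=\all$, every rational point violates one of these inequalities, and that we can find it in polynomial time.

The constraints \eqref{eq:d1} can be checked directly, so suppose that they hold. Write $z=ty$ with $y\in P$; if $t=0$, take any vertex $y$ of $P$. For each agent $a$, use Lemma~\ref{lem:compute} to find a greedy lottery with marginal vector $y_a$. Its level vectors give a distribution on at most $n+1$ columns $(a,\ell)$. By Lemma~\ref{lem:identity}, the expectation of $F_{a,\ell}(y)$ under this distribution is zero. If all these columns satisfied \eqref{eq:d2}, then taking expectations and summing over the agents would give
\[
\sum_a\alpha_a\ \ge\ -\mu\cdot Hy\ \ge\ -\mu\cdot b,
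\]
contrary to \eqref{eq:d1}. So one of them is violated.

Every inequality of the system has polynomial encoding length. By Proposition~\ref{prop:gls}(a), we can find an infeasible subsystem of polynomial size. The columns occurring in it form the required set $\Lambda$.
\end{proof}

\paragraph*{Ties.}
Suppose that preferences are weak orders, with $\sgn(u,v)=0$ for tied elements. Agents of rank one cause no difficulty. For such an agent, take one column for each base $\{u\}$, with the function $L_u(y)=\sum_v\sgn(u,v)\,y_v$. This function gives her vote exactly, her vote is skew-symmetric, and $\sum_uy_uL_u(y)=0$. The proof above uses nothing else about an agent, so Theorem~\ref{thm:main} allows ties for agents of rank one. It does not extend to ties in general.

\begin{example}\label{ex:ties}
There are six goods of unit supply and two agents of weight one, each of whom must receive three goods. Both agents rank the goods in the same three indifference classes of size two, with class $3$ best and class $1$ worst. Let $J$ contain one good from each class, chosen uniformly and independently. Giving both agents this distribution defines a profile $q$.

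Suppose that $I$ has $n_i$ goods in class $i$. The expected votes are as follows.
\[
\begin{array}{c|ccccccc}
(n_1,n_2,n_3)&(2,1,0)&(0,2,1)&(1,0,2)&(1,2,0)&(0,1,2)&(2,0,1)&(1,1,1)\\\hline
\E\,\vote(I,J)&-3/2&1/2&1/2&-1&1&-1&-1/8\\
\frac23(n_3-n_1)&-4/3&2/3&2/3&-2/3&4/3&-2/3&0
\end{array}
\]
Each of the first six entries averages two cases, according to whether $I$ and $J$ agree in the class with $n_i=1$. In the last column, the vote is $-1$ if $I\cap J=\emptyset$ and $0$ otherwise. Thus $\E\,\vote(I,J)<\frac23(n_3-n_1)$ for every $I$.

Every profile uses exactly one unit of each good in expectation, so the expected values of $n_3-n_1$ for the two agents sum to zero. Hence $\vote(p,q)<0$ for every profile $p$, and no profile is popular.
\end{example}

\section{Ex post feasibility}\label{sec:expost}

We return to strict preferences. Votes depend only on the distribution of each agent's own bundle, so we may correlate the agents in any way. In this section we use this freedom to control the individual realizations.

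In a \emph{one-sided market}, each element of $S$ uses one unit of one good, and good $j$ has a nonnegative integer supply $b_j$. The linking constraints say that no supply is exceeded, and the bundles are the independent sets. As with the parallel edges in \cite{CKY}, several elements of one agent may use the same good. An \emph{assignment} gives each agent a bundle, without regard to the supplies. Course allocation is a typical example.

\begin{theorem}\label{thm:round}
Consider a one-sided market with strict preferences in which all matroids have rank at most $k$, where $k\ge1$. In polynomial time, one can find a lottery over assignments such that
\begin{itemize}
\item[(a)] its expected vote against every outcome is nonnegative;
\item[(b)] it uses at most $b_j$ units of each good $j$ in expectation;
\item[(c)] every realization uses at most $b_j+k-1$ units of each good $j$.
\end{itemize}
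\end{theorem}
\begin{proof}
Let $p$ be the popular profile from Theorem~\ref{thm:main}, viewed as a vector indexed by the pairs $(a,I)$ in its support. Let $Y$ be the set of $0/1$ vectors that select one such pair for each agent and satisfy the bounds in (c). It suffices to write $p$ as a convex combination of members of $Y$. This is the rounding theorem of \cite{NPV}, and we include a proof for completeness.

We first show how to find, for any rational vector $h$, some $\bar p\in Y$ with $h\cdot\bar p\ge h\cdot p$. Let $m_j(I)$ be the number of units of good $j$ used by $I$. Maximize $h\cdot z$ subject to
\[
z\ge0,\qquad\sum_Iz_{a,I}=1\ \text{ for all }a,\qquad\sum_{a,I}m_j(I)\,z_{a,I}\le b_j\ \text{ for all }j.
\]
Take an optimal vertex and fix its integral variables. Delete a tight supply constraint $j$ for which
\[
\sigma_j=\sum_{(a,I):\ 0<z_{a,I}<1}m_j(I)\,(1-z_{a,I})\ \le\ k-1,
\]
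and repeat until $z$ is integral. The objective value never decreases, and a deleted constraint can later be exceeded by at most $k-1$.

Suppose that fractional variables remain and no constraint can be deleted. Let $T$ be the set of remaining tight supply constraints, and let $A$ be the set of agents with fractional variables. For $j\in T$ the number $\sigma_j$ is an integer, so $\sigma_j\ge k$. Let each fractional variable give $z_{a,I}$ to agent $a$ and $m_j(I)(1-z_{a,I})/k$ to each $j\in T$. Each variable gives at most $1$, and each member of $A$ or $T$ receives at least $1$. So there are at least $|A|+|T|$ fractional variables.

At a vertex, their number is at most the rank of these $|A|+|T|$ rows, restricted to the fractional variables. Hence the rows are independent and every fractional variable gives exactly $1$, which means that $\sum_{j\in T}m_j(I)=k$. But then the rows of $T$ sum to $k$ times the sum of the rows of $A$, a contradiction.

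We finish as in \cite{CV}. For any $h$, the procedure finds a violated inequality of the system $h\cdot(p-\bar p)\ge1$ $(\bar p\in Y)$. Proposition~\ref{prop:gls}(a) yields an infeasible subsystem of polynomial size. No hyperplane strictly separates $p$ from the vectors $\bar p$ of this subsystem. So $p$ lies in their convex hull, and the coefficients can be found by linear programming.
\end{proof}

When supplies are large, we can instead respect them exactly and lose only a small fraction of the votes.

\begin{corollary}
In the setting of Theorem~\ref{thm:round}, suppose that all supplies are at least $\beta\ge k$. In polynomial time, one can find a lottery over outcomes $(I_a)$ whose expected vote against every outcome is at least
\[
-\frac{k-1}{\beta-k+1}\sum_aw_a\,\E|I_a| .
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:round} with supplies $b_j-k+1$, and let $p$ be the popular profile used in its proof. Put $\kappa=(\beta-k+1)/\beta$. Given an outcome $J$ of the original market, let agent $a$ receive $J_a$ with probability $\kappa$ and $\emptyset$ otherwise. This is a profile for the reduced supplies. Since $\vote_a(I_a,\emptyset)=|I_a|$, we get $\kappa\,\vote(p,J)+(1-\kappa)\sum_aw_a\E|I_a|\ge0$.
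\end{proof}

The excess in Theorem~\ref{thm:round} has the right order of magnitude, even if condition (b) is dropped.

\begin{theorem}\label{thm:lower}
For every positive $k$ divisible by $3$, there is a one-sided market with three goods and one agent, whose preferences are strict and whose matroid is uniform of rank $k$, with the following property. If every realization of a lottery exceeds each supply by less than $k/30$, then the lottery has negative expected vote against some outcome.
\end{theorem}
\begin{proof}
Let $k=3s$. The agent has weight one and $6s$ elements, divided into three consecutive groups of $2s$ in her preference order. The elements of each group use one good, whose supply is $s$. Let $J_1$ consist of the better half of each group and $J_2$ of the worse half. Both are outcomes.

Let $I$ be a bundle that exceeds each supply by at most $\Delta$, where $0\le\Delta<k/30$. For $i\in\{1,2\}$, let $h_i$ be the maximum of $|I\cap U|-|J_i\cap U|$ over all top segments $U$. By the deficiency form of Hall's theorem, there are at least $|I\setminus J_i|-h_i$ disjoint pairs $uv$ with $u\in I\setminus J_i$, $v\in J_i\setminus I$ and $u\prec v$. The matroid is uniform and $|I|\le|J_i|$, so these pairs extend to a feasible pairing that covers $I\setminus J_i$. Therefore
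\[
\vote(I,J_i)\le|I|-k+2h_i-|I\setminus J_i|=2h_i-|J_i\setminus I|.
\]

A top segment consists of at most two whole groups and a top part of the next group. A whole group contributes at most $\Delta$ to $|I\cap U|-|J_i\cap U|$. A top part of a group contributes at most $\Delta$ if $i=1$, and at most $s$ if $i=2$. Thus $h_1\le3\Delta$ and $h_2\le s+2\Delta$. Since $|J_1\setminus I|+|J_2\setminus I|=6s-|I|\ge3s$, we obtain
\[
\vote(I,J_1)+\vote(I,J_2)\le10\Delta-s<0 .
\]
So every lottery over such bundles loses to $J_1$ or to $J_2$.
\end{proof}

\begin{remark}
If all bundles must be bases, exact feasibility can fail even when no agent has two elements for the same good. Take $s=1$, and let the six elements $1\prec\dots\prec6$ use six different goods. For $i=1,2,3$, add a good $m_i$ and two agents of rank one, with lists $m_i\succ2i-1$ and $m_i\succ2i$. All supplies and weights are one. Every outcome uses all nine goods, so the first agent receives exactly one of $2i-1$ and $2i$. The votes of the two agents added for $i$ cancel between any two outcomes. By the proof above, every lottery over outcomes loses to some outcome.
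\end{remark}

\paragraph*{Replicated markets.}
For arbitrary linking constraints, exact feasibility is recovered after replication. The \emph{$K$-fold replica} of a market has $K$ copies of each agent. An outcome gives a bundle to every copy, so that the sum $z\in\Z^S$ of the incidence vectors satisfies $Hz\le Kb$. Copies of an agent have her preferences and her weight.

\begin{corollary}
For every market with strict preferences that has a profile, there is a positive integer $K_0$ with the following property. For every positive multiple $K$ of $K_0$, the $K$-fold replica has a lottery over outcomes whose expected vote against every outcome is nonnegative.
\end{corollary}
\begin{proof}
Let $K_0$ be a common denominator of the probabilities in the profile $p$ from Theorem~\ref{thm:main}. Give each bundle $I$ to $Kp_a(I)$ copies of agent $a$, and permute these copies uniformly at random. Every realization is an outcome, and each copy of $a$ has distribution $p_a$. In any other outcome, the frequencies of the bundles form a profile $q$. The expected vote against that outcome is $K\,\vote(p,q)\ge0$.
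\end{proof}

\section{Conclusion}

We have extended the existence and efficient computation of popular lotteries to voters with strict preferences and arbitrary matroid constraints, when the constraints between the agents are imposed in expectation. The exchange inequality of \cite{CKY} plays two roles. Its strictness is the obstacle to existence, which we overcome by choosing bases for which it is tight. The inequality itself gives the monotonicity that makes these bases computable in polynomial time.

Three questions remain. First, our algorithms use the ellipsoid method, and we do not know whether the decomposition in Theorem~\ref{thm:decomp} can be found in strongly polynomial time. Second, Theorem~\ref{thm:lower} uses an agent who takes many units of one good, and the necessary excess may be much smaller without such agents. Finally, Theorem~\ref{thm:cky} and the minimax theorem show that every market with an outcome has a lottery $p$ over outcomes with $\vote(J,p)\le0$ for all outcomes $J$. Can such a lottery, exactly feasible but only defendable against outcomes, be found in polynomial time in one-sided markets?

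\end{document}
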